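# A short proof of the Hankel characterization of exponentially stable relaxation systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donchev, Shali and Sepulchre proved that, for exponentially stable linear time-and-space-invariant (LTSI) systems, relaxation is equivalent to cyclic monotonicity of the Hankel operator. This paper gives a self-contained proof based on calculus in the time variable. In one direction, Taylor's formula exhibits the quadratic form of the Hankel operator as a limit of sums of squares. In the other, test inputs give the signs of the even derivatives of the impulse response, and convexity gives the signs of the odd ones. The proof needs no Fourier transform, realization theory or integral representation. In terms of the quadratic form, it applies to every bounded, strongly continuous impulse response on a complex Hilbert space.

## I. Introduction

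Relaxation systems are linear systems with completely monotone impulse responses. They model RC circuits, viscoelastic materials and diffusion, and their stored energy can be recovered from input-output data [1]. Donchev, Shali and Sepulchre [2] extended their theory from linear time-invariant (LTI) to linear time-and-space-invariant (LTSI) systems. Their main result [2, Theorem 6] is that, under exponential stability, relaxation amounts to self-adjointness and nonnegativity of the Hankel operator, that is, to its cyclic monotonicity. Here we give a direct proof of this result.

The proof in [2] splits the system into one LTI system per spatial frequency. It transfers relaxation, stability and Hankel positivity between the system and this family, and applies the LTI theorem of Chaffey, van Waarde and Sepulchre [3, Theorem 5] at each frequency. Most of the work lies in that theorem. One of its directions requires the existence of an internally symmetric realization. The other passes through minimal realizations, reciprocity, an inertia argument for passivity, and Willems' realization theorem for passive reciprocal systems [1].

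A second route goes through the classical representation theorems [4], [5]. Bounded completely monotone functions and bounded continuous functions with nonnegative Hankel kernels are both Laplace transforms of positive measures. See [6] for scalar Hankel operators, and [7] and [8, Section 4.3] for operator-valued kernels. This route requires two representation theorems and operator-valued measures. Closest in spirit to the present paper is the work of Maserick and Szafraniec [9]. Using functionals on commutative algebras, they prove the equivalence of quadratic-form and finite-difference positivity on semigroups without integral representations.

Our argument works directly with the derivatives of the operator-valued impulse response. Its Taylor series about a time $T$ is a series in powers of $1-t/T$ with nonnegative coefficients. The identity

$$
1-\frac{t+\tau-t\tau/T}{T}=\Big(1-\frac tT\Big)\Big(1-\frac\tau T\Big) \tag{1}
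$$

turns this series into a sum of squares, and $t+\tau-t\tau/T$ tends to $t+\tau$ as $T\to\infty$. The converse rests on the fact that a bounded convex function on $(0,\infty)$ is nonincreasing.

The ingredients are classical. Convergence of the Taylor series is due to Bernstein [4]. Expansion about a distant point is the first step in Feller's proof of Bernstein's theorem [10, Vol. II, Section XIII.4]; see also [11] for a proof by Taylor's formula. Feller substitutes $T(1-e^{-t/T})$ for $t$ and then extracts a limiting measure. Identity (1) is a variant of his substitution, and we use it with the familiar fact that $\sum_k c_kx^ky^k$ is a nonnegative kernel when all $c_k\ge0$. The simplification is that the limit is taken in a single scalar inequality, so that neither a measure nor a realization is ever constructed. No result from the references is assumed.

Section II introduces the expansion through the diffusion equation, and Section III fixes the setting. Section IV proves two lemmas on power series. Section V proves the Hankel characterization, and Section VI concludes.

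## II. Diffusion and Taylor expansion

At the spatial frequency $\omega$, the diffusion equation $\partial_ty=\partial_x^2y+u$ has the impulse response $g(t)=e^{-\lambda t}$, where $\lambda=\omega^2$. Its Hankel kernel is nonnegative because $g(t+\tau)=g(t)g(\tau)$. To use this reasoning for a general relaxation system, one must first decompose the system into exponential modes, which is the difficult step in the two routes above.

Consider instead the expansion

$$
g(t)=\sum_{k=0}^\infty\Big(1-\frac tT\Big)^kw_k,\qquad w_k=e^{-\lambda T}\frac{(\lambda T)^k}{k!}=\frac{(-T)^k}{k!}g^{(k)}(T).
$$

The last expression for $w_k$ does not mention $\lambda$. It makes sense for every relaxation system, and it is nonnegative by the definition of relaxation. We therefore let the powers $(1-t/T)^k$ play the role of the modes, with (1) in place of the product rule for exponentials.

## III. Notation and preliminaries

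We write $\mathbb R_+=[0,\infty)$ and $\mathbb Z_+=\{0,1,\dots\}$. Hilbert spaces are complex, and $\mathscr B(\mathcal U)$ is the space of bounded linear operators on $\mathcal U$. The notation $\mathcal W\ge0$ means that $\mathcal W$ is self-adjoint and nonnegative. By polarization, $\mathcal W\in\mathscr B(\mathcal U)$ is determined by the numbers $\langle\mathcal Wu,u\rangle$, and $\mathcal W\geq0$ exactly when they are all real and nonnegative. Moreover, $0\le\mathcal W\le MI$ implies $\|\mathcal W\|\le M$.

Derivatives and integrals of operator-valued maps are taken in the strong sense. A map $\mathcal G:\mathbb R_+\to\mathscr B(\mathcal U)$ is *completely monotone* if it has derivatives of all orders on $(0,\infty)$ and

$$
(-1)^k\mathcal G^{(k)}(t)\ge0\qquad\text{for all } t>0,\ k\in\mathbb Z_+.
$$

As in [2], an LTSI system has the form

$$
\Sigma:\quad \dot z=\mathcal Az+\mathcal Bu,\qquad y=\mathcal Cz,
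$$

with state space $L_2(\mathbb R^s,\mathbb C^n)$. The three operators are translation-invariant, $\mathcal A$ generates a $C_0$-semigroup, and $\mathcal B$ and $\mathcal C$ are bounded. Both relaxation and Hankel positivity require equal input and output spaces, so we take these to be $\mathcal U=L_2(\mathbb R^s,\mathbb C^m)$. The impulse response $\mathcal G(t)=\mathcal C\exp(\mathcal At)\mathcal B$ is strongly continuous.

**Definition 1** ([2]). The system $\Sigma$ is of *relaxation type* if $\mathcal G$ is completely monotone.

The system is *exponentially stable* if $\|\exp(\mathcal At)\|$ decays exponentially. In that case, $\|\mathcal G(t)\|\le Me^{-\alpha t}$ for some $M,\alpha>0$. By the Cauchy–Schwarz inequality, the *Hankel operator*

$$
(\mathcal Hv)(t)=\int_0^\infty\mathcal G(t+\tau)v(\tau)\,\mathrm d\tau
$$

then satisfies $\|(\mathcal Hv)(t)\|\le M(2\alpha)^{-1/2}e^{-\alpha t}\|v\|$, so it is bounded on $L_2(\mathbb R_+,\mathcal U)$. It is *cyclically monotone* if

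$$
\sum_{i=1}^N\operatorname{Re}\langle\mathcal Hv_i,v_i-v_{i+1}\rangle\ge0 \tag{2}
$$

for every finite cycle $v_1,\dots,v_N,v_{N+1}=v_1$ in $L_2(\mathbb R_+,\mathcal U)$.

## IV. Power series and relaxation

This section expresses complete monotonicity through power series and deduces that it is preserved under uniformly bounded limits. In both lemmas, $\mathcal U$ is an arbitrary Hilbert space. The first is an operator form of Bernstein's expansion.

**Lemma 1.** *Let $\mathcal G:\mathbb R_+\to\mathscr B(\mathcal U)$ satisfy $\|\mathcal G(t)\|\le M$ for all $t$. Then $\mathcal G$ is completely monotone if and only if, for every $T>0$, there are operators $0\le\mathcal W_k\le MI$ such that*

$$
\mathcal G(t)=\sum_{k=0}^\infty\Big(1-\frac tT\Big)^k\mathcal W_k,\qquad 0<t<T. \tag{3}
$$

*Proof.* Let $\mathcal G$ be completely monotone. Fix a unit vector $u$, and put

$$
\mathcal W_k(t)=\frac{(-t)^k}{k!}\mathcal G^{(k)}(t)\ge0,\qquad w_k(t)=\langle\mathcal W_k(t)u,u\rangle .
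$$

For $0<t<T$ and $N\ge1$, Taylor's formula for $w_0$ about $T$ reads

$$
w_0(t)=\sum_{k=0}^{N-1}\Big(1-\frac tT\Big)^kw_k(T)+N\int_t^T\Big(1-\frac tr\Big)^{N-1}w_N(r)\,\frac{\mathrm dr}{r}.
$$

Every term on the right is nonnegative, and the left side is at most $M$. Hence $(1-t/T)^kw_k(T)\le M$, and letting $t\to0$ gives $w_k(T)\le M$. This holds for all $k$ and all $T>0$, so it also bounds $w_N(r)$. The remainder is therefore at most $NM(1-t/T)^{N-1}\log(T/t)$, which tends to zero as $N\to\infty$. Since $u$ is arbitrary, the operators $\mathcal W_k=\mathcal W_k(T)$ satisfy $0\le\mathcal W_k\le MI$ and (3).

Conversely, (3) is a power series in $1-t/T$ with bounded coefficients, so it can be differentiated term by term on $(0,T)$. The derivatives of each term have the required signs, and $T$ is arbitrary. ∎

The second lemma follows by the argument of the continuity theorem for generating functions [10, Vol. I, Section XI.6].

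**Lemma 2.** *Let $\mathcal G_1,\mathcal G_2,\dots$ be completely monotone, with $\|\mathcal G_\ell(t)\|\le M$ for all $\ell$ and $t$. If $\mathcal G_\ell(t)\to\mathcal G(t)$ strongly for every $t$, then $\mathcal G$ is completely monotone.*

*Proof.* Fix $T>0$. By Lemma 1,

$$
F_\ell(\sigma):=\mathcal G_\ell(T-T\sigma)=\sum_{k=0}^\infty\sigma^k\mathcal W_{k,\ell},\qquad 0<\sigma<1,
$$

with $0\le\mathcal W_{k,\ell}\le MI$. For each $u$ and $\sigma$, the sequence $F_\ell(\sigma)u$ converges. Also, $\|F_\ell(\sigma)-\mathcal W_{0,\ell}\|\le M\sigma/(1-\sigma)$ for all $\ell$. Taking $\sigma$ small shows that $\mathcal W_{0,\ell}u$ is a Cauchy sequence.

The same argument now applies to $(F_\ell(\sigma)-\mathcal W_{0,\ell})/\sigma$, and so on. By induction, each $\mathcal W_{k,\ell}$ converges strongly to an operator $0\le\mathcal W_k\le MI$. The bound $M\sigma^k$ lets us pass to the limit term by term. Thus $\mathcal G$ satisfies (3), and Lemma 1 applies. ∎

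The following remark compares conventions and is not used in the proofs.

**Remark 1.** In [2], the derivatives of $\mathcal G$ are computed as $\mathcal C\exp(\mathcal At)\mathcal A^k\mathcal B$ on a dense domain, and the Fourier symbols $\hat A,\hat B,\hat C$ are assumed continuous. The sign conditions then say that $\hat g_\omega(t)=\hat C_\omega e^{\hat A_\omega t}\hat B_\omega$ is completely monotone for every $\omega$. This defines the same class of systems as Definition 1.

Indeed, let $\mathcal P_\ell$ be the orthogonal projection onto the frequencies $|\omega|\le\ell$, and put $\mathcal G_\ell=\mathcal P_\ell\mathcal G\mathcal P_\ell$. The symbols are bounded on this ball, so $\mathcal G_\ell$ is smooth, and $\mathcal G_\ell^{(k)}(t)$ has the symbol $\hat g^{(k)}_\omega(t)$ on the ball and zero outside. By continuity in $\omega$, all $\hat g_\omega$ are completely monotone exactly when all $\mathcal G_\ell$ are. The latter property clearly follows from complete monotonicity of $\mathcal G$, and implies it by Lemma 2.

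## V. Hankel positivity and relaxation

We first treat the quadratic form of the Hankel operator, for which boundedness of $\mathcal G$ is enough. A *test input* is a continuous map $v:\mathbb R_+\to\mathcal U$ with compact support in $(0,\infty)$. For a test input, put

$$
q(v)=\int_0^\infty\!\!\int_0^\infty\langle\mathcal G(t+\tau)v(\tau),v(t)\rangle\,\mathrm d\tau\,\mathrm dt .
$$

**Theorem 1.** *Let $\mathcal U$ be a complex Hilbert space, and let $\mathcal G:\mathbb R_+\to\mathscr B(\mathcal U)$ be bounded and strongly continuous. Then $\mathcal G$ is completely monotone if and only if $q(v)$ is real and nonnegative for every test input $v$.*

*Proof.* Let $M=\sup_t\|\mathcal G(t)\|$.

*Necessity.* Let $\mathcal G$ be completely monotone, and let $v$ be a test input supported in $(0,T)$. For $t,\tau\in(0,T)$, both sides of (1) lie in $(0,1)$, so Lemma 1 gives

$$
\mathcal G\Big(t+\tau-\frac{t\tau}T\Big)=\sum_{k=0}^\infty\Big(1-\frac tT\Big)^k\Big(1-\frac\tau T\Big)^k\mathcal W_k .
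$$

The series converges uniformly for $t,\tau$ in the support of $v$. With $v_k=\int_0^T(1-t/T)^kv(t)\,\mathrm dt$, termwise integration yields

$$
\int_0^T\!\!\int_0^T\Big\langle\mathcal G\Big(t+\tau-\frac{t\tau}T\Big)v(\tau),v(t)\Big\rangle\,\mathrm d\tau\,\mathrm dt=\sum_{k=0}^\infty\langle\mathcal W_kv_k,v_k\rangle\ge0. \tag{4}
$$

The integrand is bounded in modulus by $M\|v(\tau)\|\|v(t)\|$. By dominated convergence, the left side tends to $q(v)$ as $T\to\infty$. Hence $q(v)\ge0$.

*Sufficiency.* Suppose that $q(v)\ge0$ for all test inputs. For $\ell\ge1$, choose a smooth function $\varphi\ge0$ on $\mathbb R$ with integral one and compact support in $(0,1/\ell)$, and put

$$
\mathcal G_\ell(t)=\int_0^\infty\!\!\int_0^\infty\mathcal G(t+a+b)\varphi(a)\varphi(b)\,\mathrm da\,\mathrm db .
$$

Then $\|\mathcal G_\ell(t)\|\le M$ and $\mathcal G_\ell(t)\to\mathcal G(t)$ strongly. By Lemma 2, it suffices to show that each $\mathcal G_\ell$ is completely monotone.

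For $t,\tau\ge0$, a shift of variables gives

$$
\mathcal G_\ell(t+\tau)=\int_0^\infty\!\!\int_0^\infty\mathcal G(a+b)\varphi(a-t)\varphi(b-\tau)\,\mathrm da\,\mathrm db. \tag{5}
$$

Hence $\mathcal G_\ell$ is smooth, with $\|\mathcal G_\ell^{(k)}(t)\|\le M\int|\varphi^{(k)}|$. Fix $u\in\mathcal U$ and let $f(t)=\langle\mathcal G_\ell(t)u,u\rangle$. Differentiate (5) $k$ times in $t$ and $k$ times in $\tau$, and set $\tau=t$. This gives

$$
f^{(2k)}(2t)=q\big(\varphi^{(k)}(\cdot-t)\,u\big)\ge0,\qquad t>0,\ k\in\mathbb Z_+ .
$$

Thus all even derivatives of $f$ are nonnegative. In particular, each $f^{(2k)}$ is convex on $(0,\infty)$. It is also bounded, so none of its tangent lines has positive slope. Therefore $f^{(2k+1)}\le0$. Since $u$ is arbitrary, $\mathcal G_\ell$ is completely monotone. ∎

The main theorem of [2] follows by density. We also prove the standard equivalence with cyclic monotonicity, which goes back to Asplund [12]; see also [3, Corollary 1].

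**Theorem 2.** *For an exponentially stable LTSI system $\Sigma$, the following are equivalent:*

1. *$\Sigma$ is of relaxation type;*
2. *$\mathcal H\ge0$;*
3. *$\mathcal H$ is cyclically monotone.*

*Proof.* The operator $\mathcal H$ is bounded, test inputs are dense in $L_2(\mathbb R_+,\mathcal U)$, and $\langle\mathcal Hv,v\rangle=q(v)$ for every test input. Hence 1 and 2 are equivalent by Theorem 1.

If $\mathcal H\ge0$, the sum in (2) equals $\frac12\sum_i\langle\mathcal H(v_i-v_{i+1}),v_i-v_{i+1}\rangle$, which is nonnegative. Conversely, apply (2) to the cycles $v_i=\zeta^iv$, where $\zeta=e^{\pm2\pi j/N}$, $j^2=-1$ and $N\ge3$. This gives $\operatorname{Re}\big[(1-\bar\zeta)\langle\mathcal Hv,v\rangle\big]\ge0$ for both signs, that is,

$$
|\operatorname{Im}\langle\mathcal Hv,v\rangle|\le\tan(\pi/N)\,\operatorname{Re}\langle\mathcal Hv,v\rangle .
$$

The real part is therefore nonnegative, and letting $N\to\infty$ shows that the imaginary part vanishes. ∎

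We end the section with the diffusion example and two remarks.

**Example 1.** The impulse response of the diffusion equation has the symbol $e^{-\omega^2t}$, so $\|\mathcal G(t)\|=1$ for all $t$. This system is not exponentially stable and lies outside the scope of [2, Theorem 6]. Theorem 1 still applies, and identifies its relaxation property with nonnegativity of $q$.

**Remark 2.** Boundedness cannot be dropped from Theorem 1. For $\mathcal G(t)=e^t$, we have $q(v)=|\int e^tv(t)\,\mathrm dt|^2\ge0$, but the odd derivatives have the wrong sign.

**Remark 3.** The interpretation of $\mathcal H$ in terms of storage, given in [2], is also immediate. Let $\Sigma$ be an exponentially stable relaxation system, and put $\mathfrak H(v)=\frac12\langle\mathcal Hv,v\rangle\ge0$. The identity

$$
\mathfrak H(v+w)=\mathfrak H(v)+\operatorname{Re}\langle\mathcal Hv,w\rangle+\mathfrak H(w)
$$

shows that the continuous functional $\mathfrak H$ is convex with gradient $\mathcal H$. Suppose in addition that $\mathcal A=\mathcal A^*$ and $\mathcal C=\mathcal B^*$. Then $\mathcal G(t+\tau)=(\exp(\mathcal At)\mathcal B)^*\exp(\mathcal A\tau)\mathcal B$. Hence the state $z(0)=\int_0^\infty\exp(\mathcal A\tau)\mathcal Bv(\tau)\,\mathrm d\tau$ reached under the past input $u(-\tau)=v(\tau)$ satisfies $\|z(0)\|^2=2\mathfrak H(v)$.

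## VI. Conclusion

The Hankel characterization of exponentially stable LTSI relaxation systems reduces to two computations. The sum of squares (4) turns the signs of the derivatives into positivity of the Hankel form, and differentiating (5) recovers those signs from positivity. Both use only boundedness and strong continuity of the impulse response. The same proof therefore covers exponentially stable systems on Hilbert spaces with bounded input and output operators, whether or not they are spatially invariant.
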